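# Complete Expansion of Free Energy When There May Be Infinitely Many Optimal Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average Bayesian free energy is known up to a bounded error when there are finitely many optimal probability distributions and each has a relatively finite variance. We determine it to the same accuracy under a weaker condition, which allows both assumptions to fail. The condition also holds for all analytic curved exponential families and all analytic models with finitely many optimal parameters. The expansion contains rational powers of $n$, of $\log n$, and of $\log\log n$, and every term of the permitted form occurs in some model. Under further conditions we obtain the average generalization loss up to $o(1/n)$, without assuming that it has an expansion. For lattice data it may have none.

## 1 Introduction

The free energy and the generalization loss measure how well a statistical model and a prior describe an unknown true distribution. Their asymptotic forms depend on the optimal parameters, namely those which minimize the Kullback–Leibler divergence from the true distribution.

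For regular models these forms underlie the criteria of Akaike [1] and Schwarz [13]. Watanabe [15, 16] treated singular models whose log density ratio has a relatively finite variance, and found terms of order $\log n$ and $\log\log n$ in the free energy. He also gave an example without this property, in which the order is $n^{1/3}$ [17].

The closest work to ours is that of Nagayasu and Watanabe [12]. They allowed finitely many optimal distributions, each with a relatively finite variance, and found an additional term of order $\sqrt n$. Their formula for the generalization loss presupposes that an expansion exists. More recently, Wang and Yang [14] gave nonasymptotic bounds for singular models, and Jin [9] studied where the posterior concentrates, including when several distributions fit equally well.

We identify all divergent terms of the average free energy in a class of models where the optimal distributions may form a continuum and the variance need not be relatively finite. To our knowledge, this expansion is new, and so is the appearance of terms such as $\sqrt{\log n}$ and $\log\log\log n$.

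## 2 Main Result

Let $X,X_1,\dots,X_n$ be independent with density $q$. For a model $p(x|w)$, a prior $\varphi$ on $W\subset\mathbb R^d$, and $\beta>0$, put
$$F_n(\beta)=-\frac1\beta\log\int\prod_{i=1}^np(X_i|w)^\beta\varphi(w)dw,\qquad G_n(1)=-\mathbb E_X[\log p(X|X^n)],$$
where $p(x|X^n)$ is the Bayes predictive density. Let $W_0$ be the set of minimizers of $L(w)=-\mathbb E_X[\log p(X|w)]$. Fix $w_0\in W_0$ and write
$$f_w(x)=\log\frac{p(x|w_0)}{p(x|w)},\qquad K(w)=L(w)-L(w_0).$$
Let $\mu$ be the expected maximum over $W_0$ of the centered Gaussian process with the covariance of $\log p(X|w)$. The result of [12] is
$$\mathbb E[F_n(\beta)]=nL(w_0)-\mu\sqrt n+\frac{\hat\lambda\log n-(\hat m-1)\log\log n}{\beta}+O(1),\tag1$$
and, provided that $\mathbb E[G_n(1)]$ has an asymptotic expansion,
$$\mathbb E[G_n(1)]=L(w_0)-\frac{\mu}{2\sqrt n}+o\Big(\frac1{\sqrt n}\Big).\tag2$$

We work in the analytic framework of singular learning theory. Throughout, subanalytic means globally subanalytic.

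**(A1)** $W$ is compact and subanalytic. The density $\varphi$ is bounded and subanalytic, and the prior measure has support $W$.

**(A2)** $p(x|w)$ is continuous in $w$, and $w\mapsto\log p(\cdot|w)$ is an $L^6(q)$-valued analytic function on a neighborhood of $W$.

Let $\mathcal E\subset L^6(q)$ be a subspace of finite dimension $D+1\ge2$ that contains the constants and all $f_v$, $v\in W_0$. With $\|\cdot\|$ the norm of $L^2(q)$, define
$$d_0(w)=\min_{v\in W_0}\|f_w-f_v\|,\qquad d_{\mathcal E}(w)=\min_{u\in\mathcal E}\|f_w-u\|\le d_0(w).$$

**(A3)** For some such $\mathcal E$ and some $C>0$, we have $d_0(w)\,d_{\mathcal E}(w)\le CK(w)$ on $W$.

This condition holds in each of the following cases.

**(a)** The functions $f_v$, $v\in W_0$, span a finite-dimensional space, and $d_0^2\le CK$. This includes the setting of [12], where $W$ is covered by finitely many sets $W_i$ on which $\|f_w-f_{w_{0i}}\|^2\le CK(w)$ for some $w_{0i}\in W_0$.

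**(b)** $W_0$ is finite, with arbitrary singularities. Let $\mathcal E$ contain the Taylor coefficients of $f_w$ at the points of $W_0$ up to a sufficiently high order. The Łojasiewicz inequality then gives $d_{\mathcal E}\le CK^4$.

**(c)** All $f_w$ lie in a finite-dimensional space, so that we can take $d_{\mathcal E}=0$. This covers curved exponential families, such as models with finitely many outcomes and polynomial networks with Gaussian noise. Nothing is required of $W_0$.

Let $\mathcal P_b$ be the linear span of the functions $t^a(\log t)^k$, where $a\in[0,b)$ is rational, $k\ge0$ is an integer, and $(a,k)\ne(0,0)$.

**Theorem 1.** *Assume (A1)–(A3). There are $\hat\lambda\ge0$, $\hat m\ge1$, $P\in\mathcal P_{1/2}$, and $Q,R\in\mathcal P_1$ such that*
$$\begin{aligned}\mathbb E[F_n(\beta)]={}&nL(w_0)-\mu\sqrt n+\frac{\hat\lambda\log n-(\hat m-1)\log\log n}{\beta}\\&+P(n)+Q(\log n)+R(\log\log n)+O(1).\end{aligned}\tag3$$
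*The numbers $\hat\lambda,\hat m$ are given by (13). Neither they nor $P$ depend on $\beta$. In case (a) we have $P=Q=R=0$, so (1) holds even for infinitely many optimal distributions.*

Multiplying $\varphi$ by a function bounded between positive constants changes $F_n$ by a bounded amount, so Theorem 1 covers such priors too. The next theorem shows that the form of (3) cannot be simplified.

**Theorem 2.** *Each function $t^a(\log t)^k$ in $\mathcal P_{1/2}$ is, up to a nonzero factor, the leading term of $P$ in some model with (A1)–(A3) and $\mu>0$. The same holds for $Q$, and for $R$, with each such function in $\mathcal P_1$.*

Let $1,\psi_1,\dots,\psi_D$ be an orthonormal basis of $\mathcal E$, and put $\psi=(\psi_1,\dots,\psi_D)$. Cramér's condition is $\limsup_{|z|\to\infty}|\mathbb E e^{iz\cdot\psi(X)}|<1$. It holds, for example, if $q>0$ on a ball on which these basis functions are $C^1$ and linearly independent [2].

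**Theorem 3.** *Assume (A1), (A2), and $d_{\mathcal E}\le CK^4$, as in cases (b) and (c). Under Cramér's condition,*
$$\mathbb E[G_n(1)]=L(w_0)-\frac{\mu}{2\sqrt n}+P'(n)+\frac{\hat\lambda}{n}+o\Big(\frac1n\Big).\tag4$$
*Without Cramér's condition, even (2) can fail, with only two optimal distributions.*

## 3 Definitions and Notation

Orthogonal projection onto $\mathcal E$ gives
$$f_w(x)=K(w)-\theta(w)\cdot\psi(x)-r(x,w),$$
where $\theta$ and $r$ are analytic in $w$, $\theta(w_0)=0$, $r(\cdot,w)\perp\mathcal E$, and $\|r(\cdot,w)\|=d_{\mathcal E}(w)$. Put
$$S_n=\sum_{i=1}^n\psi(X_i),\qquad \xi_n(w)=\sum_{i=1}^nr(X_i,w).$$
For $g\in\mathbb R^D$ and real $n>0$, define
$$H(w)=\sqrt n\,g\cdot\theta(w)-nK(w),\qquad M_n=\max_WH,\qquad \Delta=M_n-H,$$
$$I_n=\int e^{-\beta\Delta}\varphi\,dw,\qquad \eta=\max_{W_0}g\cdot\theta.$$
The average with respect to $e^{-\beta\Delta}\varphi/I_n$ is written $\langle\cdot\rangle$, and $\varphi(A)$ is the prior measure of a set $A$. In expectations, $g$ is standard normal. Since $K$ and $r$ vanish on $W_0$, we have $\mu=\mathbb E[\eta]$.

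We use the following published results.

**(S1)** Sets and functions defined from subanalytic ones by first-order formulas, including suprema and limits, are subanalytic. A subanalytic set of positive measure has an interior point. A subanalytic function of one variable is piecewise continuous and has Puiseux expansions at $0^+$ and $\infty$. Only finitely many leading exponents occur in a subanalytic family [7].

**(S2)** Let finitely many subanalytic functions $u_k(z,y)\ge0$, $y\in\mathbb R$, be given. Their domain has a finite subanalytic partition into graphs and bands over the $z$-space. On each band,
$$u_k\asymp a_k(z)|y-c(z)|^{r_k},$$
where $r_k\in\mathbb Q$, the functions $a_k,c$ are subanalytic, and $y-c(z)$ does not vanish. The constants in $\asymp$ are independent of $(z,y)$. See [11] and [5, Theorem 2.4].

**(S3)** An everywhere convergent parameter integral of a subanalytic function is a polynomial in subanalytic functions and their logarithms [6], [5, Theorem 1.3]. For one parameter $t$, it therefore has expansions to every order at $0^+$ and $\infty$ in terms $t^a(\log t)^k$, with $a\in\mathbb Q$ and integers $k\ge0$.

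**(P1)** Since $\mathbb E|\psi|^4<\infty$, for each $n$ there is a coupling with $\mathbb E|S_n-\sqrt n g|^2\le C$, where $C$ does not depend on $n$ [4, Theorem 1].

**(P2)** Under Cramér's condition and $\mathbb E|\psi|^5<\infty$, there are polynomials $\pi_0=1,\pi_1,\pi_2,\pi_3$ such that
$$\mathbb E[u(S_n/\sqrt n)]=\sum_{i=0}^3n^{-i/2}\mathbb E[u(g)\pi_i(g)]+o(n^{-3/2}),$$
uniformly over $1$-Lipschitz $u$ with $|u(0)|\le1$. This is a special case of [3, Theorem 20.1].

**Lemma 1.** *(i) If $h:\mathbb R^D\to\mathbb R$ is subanalytic, then $\mathbb P(|h(g)|>t)\le Ct^{-\zeta}$ for some $\zeta\in(0,1)$.*

*(ii) There are $c,\kappa>0$ such that each ball of radius $\rho\le1$ centered in $W$ has prior measure at least $c\rho^\kappa$.*

*Proof.* (i) Map $\mathbb R^D$ onto the unit ball by $g\mapsto g/\sqrt{1+|g|^2}$. The image of the normal law has a bounded density. The volume of the image of $\{|h|>t\}$ tends to zero, so it decays at a power rate by (S3).

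(ii) Let $u(w,\rho)$ be the supremum of those $\epsilon$ for which $B(w,\rho)\cap\{\varphi\ge\epsilon\}$ contains a ball of radius $\epsilon$. Covering $W$ by finitely many balls of radius $\rho/2$ centered in $W$ shows that $\inf_wu(w,\rho)>0$. By (S1), this infimum is bounded below by a multiple of a power of $\rho$. Finally, $\varphi(B(w,\rho))\ge c\,u(w,\rho)^{d+1}$. ∎

From now on, $h=h(g)\ge3$ denotes a subanalytic function that does not depend on $n$. Like the constant $C$, it may be enlarged from line to line. By Lemma 1, all moments of $\log h$ are finite.

The next two lemmas adapt known arguments, from [5, 6] and [16] respectively. They are proved in the Appendix.

**Lemma 2.** *Let $A(z,n)\subset W$, $n>0$, be a subanalytic family with $\varphi(A(z,n))>0$. There are subanalytic functions $h_1(z)\ge3$, $\lambda(z)\in\mathbb Q_{\ge0}$, and $m(z)\in\{1,2,\dots\}$, the last two taking finitely many values, such that*
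$$\frac1{h_1(z)}\le\frac{\varphi(A(z,n))}{n^{-\lambda(z)}(\log n)^{m(z)-1}}\le h_1(z)\qquad(n\ge h_1(z)).$$

**Lemma 3.** *There are random variables $\Xi_n\ge0$ with $\sup_n\mathbb E[\Xi_n^6]<\infty$ such that, almost surely, $|\xi_n|\le\sqrt n\,\Xi_nd_{\mathcal E}$ on $W$.*

The last lemma is a form of Watson's lemma. Related Gaussian integrals are studied in [10].

**Lemma 4.** *Let $\Psi$ be subanalytic on $\mathbb R^D$ with $|\Psi(s)|\le C(1+|s|)$, and put $\Phi(t)=\mathbb E[t\Psi(g/\sqrt t)]$. There is a finite linear combination $\Pi$ of functions $t^a(\log t)^k$, with rational $a\ge0$ and integers $k\ge0$, such that $\Phi-\Pi=o(1)$ and $\Phi'-\Pi'=o(1/t)$ as $t\to\infty$. Moreover,*
$$t\Phi'(t)=\Phi(t)-\tfrac12\mathbb E[(|g|^2-D)\,t\Psi(g/\sqrt t)].\tag5$$

*Proof.* Differentiating the density of $g/\sqrt t$ gives (5). By (S3), the mean of $\Psi$ over the sphere of radius $\rho$ is a finite sum of terms $c\rho^b(\log\rho)^k$, with rational $b\in[0,2]$, plus a remainder $O(\rho^{2+\epsilon})$ for some $\epsilon>0$. The growth condition makes this remainder bound valid for all $\rho>0$.

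Substitute $\rho=|g|/\sqrt t$. Each term contributes $t^{1-b/2}$ times a polynomial in $\log t$. The remainder contributes $O(t^{-\epsilon/2})$ to both $\Phi$ and (5). ∎

## 4 Asymptotic Properties of Free Energy

We prove Theorem 1 by reducing the problem to $M_n$ and $I_n$, estimating $I_n$ with an integrable error, and averaging over $g$.

**Step 1. Reduction to a normal vector.** We show that
$$\mathbb E[F_n(\beta)]=nL(w_0)-\mathbb E[M_n]-\frac1\beta\mathbb E[\log I_n]+O(1).\tag6$$
We have $-\sum_if_w(X_i)=S_n\cdot\theta-nK+\xi_n$. Couple $g$ to the sample as in (P1). Since $\theta$ is bounded, replacing $S_n$ by $\sqrt ng$ changes the expected free energy by $O(1)$. It remains to compare
$$Z'=\int e^{\beta(H+\xi_n)}\varphi\,dw\quad\text{and}\quad Z''=\int e^{\beta H}\varphi\,dw=e^{\beta M_n}I_n.$$
The comparison is pathwise, so dependence between $g$ and $\xi_n$ does not matter.

Put $b=1+|g|$, $\delta=(\eta-g\cdot\theta)_+$, and $\sigma=\sqrt n\delta+nK/2$. Since $|\theta(w)-\theta(v)|\le\|f_w-f_v\|$,
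$$0\le H-(\sqrt n\eta-\sqrt n\delta-nK)\le\sqrt n\,b\,d_0.\tag7$$
Define
$$A(g,n)=\{w:\ nK\le1,\ \sqrt n d_0\le1,\ \sqrt n\delta\le1\},\qquad U(n)=\varphi(A(g,n)).$$
This set contains a neighborhood in $W$ of a maximizer of $g\cdot\theta$ on $W_0$. Thus $U$ is positive, and it is nonincreasing. Lemma 2 gives a constant $\kappa$ such that
$$U(n')\le h\,(n/n')^\kappa U(n)\qquad(0<n'\le n).\tag8$$
This is immediate if $n'\ge h_1$. If $n'<h_1$, use $U(n')\le1$ and $U(n)\ge U(h_1n/n')\ge h_1^{-1}(h_1n/n')^{-\kappa}$.

On $A(g,n)$ we have $H-|\xi_n|\ge\sqrt n\eta-2-\Xi_n$. Hence
$$\min(Z',Z'')\ge e^{\beta(\sqrt n\eta-2-\Xi_n)}U(n).\tag9$$

Let $W'=\{w:\sqrt nK\ge4bd_0\}$. Outside $W'$, condition (A3) gives $\sqrt nd_{\mathcal E}\le Cb$, so $|\xi_n|\le Cb\,\Xi_n$ there.

Everywhere $d_{\mathcal E}^2\le CK$, so $|\xi_n|\le nK/4+C\Xi_n^2$. By (7),
$$H+|\xi_n|\le\sqrt n\eta-\sigma+C\Xi_n^2\qquad\text{on }W'.$$
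Also $W'\cap\{\sigma\le k\}\subset A(g,n/(4k^2))$ for $k\ge1$. By (8), the contribution of $W'$ to either integral is therefore at most
$$e^{\beta\sqrt n\eta+C\Xi_n^2}\sum_{k\ge1}e^{-\beta(k-1)}U\Big(\frac n{4k^2}\Big)\le h\,e^{\beta\sqrt n\eta+C\Xi_n^2}U(n).$$
Combining the two regions with (9) gives $|\log Z'-\log Z''|\le C(b^2+\Xi_n^2)+\log h$. The right side has bounded expectation, which proves (6).

**Step 2. Volumes near the maximum.** Put $v(\tau)=v(g,\tau,n)=\varphi(\Delta\le\tau)$. Apply Lemma 2 with $z=(g,\tau)$, $\tau>0$. List the finitely many orders that occur as
$$s_j=n^{-\lambda_j}(\log n)^{m_j-1},\qquad s_j=o(s_{j+1}).$$
Each $s_j$ is bounded because $v\le1$. From now on $n\ge3$ is so large that $s_1<s_2<\cdots$.

Let $j(g,\tau)$ be the index of the order of $v(\tau)$. It is nondecreasing in $\tau$. Let $j_*=j_*(g)$ be its largest value, and define
$$\tau_j(g)=\inf\{\tau>0:\ j(g,\tau)\ge j\}\qquad(j\le j_*).$$
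These functions are subanalytic, and $0=\tau_1\le\tau_2\le\cdots$. We enlarge $h$ so that $\tau_{j_*}\le h$. The identity $v(cg,c^2\tau,c^2n)=v(g,\tau,n)$ shows that
$$j_*(cg)=j_*(g),\qquad\tau_j(cg)=c^2\tau_j(g)\qquad(c>0).\tag{10}$$

We claim that, for a constant $\kappa$,
$$v(\tau)\le h(1+\tau)^\kappa s_{j(g,\tau+1)}\quad(\tau\ge0),\qquad v(\tau_j+1)\ge s_j/h\quad(j\le j_*).\tag{11}$$
Let $h_2(g,\tau)=\inf\{h_1(g,\tau'):\tau<\tau'<\tau+1\}$. For fixed $g$ it is bounded on bounded subsets of $[0,\infty)$, because $h_1(g,\cdot)$ is continuous outside a finite set. By (S1), it is $O(\tau^\kappa)$ at infinity, with an integer $\kappa$ independent of $g$. Thus $\sup_\tau h_2/(1+\tau)^\kappa$ is a finite subanalytic function of $g$. Consequently every interval $(\tau,\tau+1)$ contains a point $\tau'$ with
$$h_1(g,\tau')\le B:=h(g)(1+\tau)^\kappa.$$

If $n\ge B$, both bounds in (11) follow from Lemma 2 at $\tau'$ and monotonicity. For the second, take $\tau=\tau_j$ and absorb $(1+\tau_j)^\kappa$ into $h$.

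If $n<B$, then $B^{-\lambda_1}\le s_j\le C$ and $v\le1$. Since $H$ is $Cnb$-Lipschitz, Lemma 1(ii) also gives $v(1)\ge c(Bb)^{-C}$. Both bounds again follow after enlarging $h$ and $\kappa$. This proves (11).

**Step 3. The integral $I_n$.** Define
$$Y_j=\beta\tau_j+\lambda_j\log n-(m_j-1)\log\log n,\qquad Y=\min_{j\le j_*}Y_j.$$
Let $k\ge0$ be an integer and put $j=j(g,k+2)$, so that $k-\tau_j\ge-2$. By (11),
$$\int_{k\le\Delta<k+1}e^{-\beta\Delta}\varphi\,dw\le e^{-\beta k}v(k+1)\le h\,e^{-Y_j}e^{-\beta(k-\tau_j)/2}.\tag{12}$$
Summing gives $I_n\le he^{-Y}$. Conversely, $I_n\ge e^{-\beta(\tau_j+1)}v(\tau_j+1)\ge e^{-Y_j}/h$ for every $j\le j_*$. Therefore
$$\log I_n=-Y+\varepsilon_n(g),\qquad|\varepsilon_n(g)|\le\log h(g).$$
For fixed $g$ and large $n$ we have $Y=Y_{j_*}$, so $I_n\asymp n^{-\lambda_{j_*}}(\log n)^{m_{j_*}-1}$. We define
$$\hat\lambda=\mathbb E[\lambda_{j_*(g)}],\qquad\hat m=\mathbb E[m_{j_*(g)}].\tag{13}$$

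**Step 4. Separation of the three scales.** First, $M_n=n\Psi(g/\sqrt n)$ with $\Psi(s)=\max_W(s\cdot\theta-K)$, and $0\le\Psi(s)\le C|s|$. A maximizer of $H$ satisfies $K\le C|g|/\sqrt n$, so $M_n/\sqrt n\to\eta$ by compactness. Dominated convergence and Lemma 4 give $P\in\mathcal P_{1/2}$ such that
$$\mathbb E[M_n]=\mu\sqrt n-P(n)+O(1),\qquad\frac d{dn}\mathbb E[M_n]=\frac\mu{2\sqrt n}-P'(n)+o\Big(\frac1n\Big).\tag{14}$$

Next, put $\mathcal J=\{j\le j_*:\lambda_j=\lambda_{j_*}\}$, $\tau^\circ=\min_{j\in\mathcal J}\tau_j$, and
$$Y^{(1)}(t)=\min_{j\le j_*}(\beta\tau_j+\lambda_jt),\qquad Y^{(2)}(t)=\min_{j\in\mathcal J}\big(\beta(\tau_j-\tau^\circ)-(m_j-1)t\big).$$
By (10), each has the form $t\Psi(g/\sqrt t)$ with a bounded subanalytic $\Psi$. After division by $t$, they converge to $\lambda_{j_*}$ and $-(m_{j_*}-1)$ respectively. Lemma 4 thus gives $Q,R\in\mathcal P_1$ such that
$$\mathbb E[Y^{(1)}(t)]=\hat\lambda t+\beta Q(t)+O(1),\qquad\mathbb E[Y^{(2)}(t)]=-(\hat m-1)t+\beta R(t)+O(1).\tag{15}$$

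Suppose that $\tau_{j_*}\le\sqrt{\log n}$ and that $n$ exceeds a suitable constant. Then the minima defining $Y$ and $Y^{(1)}(\log n)$ are attained in $\mathcal J$, and so
$$Y=Y^{(1)}(\log n)+Y^{(2)}(\log\log n).$$
For every $g$, the two sides differ by at most $C\log\log n$. By Lemma 1, the event $\tau_{j_*}>\sqrt{\log n}$ has probability $O((\log n)^{-\zeta/2})$. The expectations of the two sides therefore differ by $o(1)$. Now (6), Step 3, (14), and (15) give (3).

**Step 5. Case (a).** If $d_0^2\le CK$, then (7) gives $H\le\sqrt n\eta-\sigma+Cb^2$ on all of $W$. Also $\{\sigma\le k\}\subset A(g,n/(Ck^2))$ for $k\ge1$. The summation and lower bound of Step 1, without $\xi_n$, yield
$$0\le M_n-\sqrt n\eta\le Cb^2,\qquad|\log I_n-\log U(n)|\le Cb^2+\log h.$$
In particular, $U(n)\asymp s_{j_*}$ for each $g$. Lemma 2 gives $|\log U(n)-\log s_{j_*}|\le\log h$, where for $n<h_1$ we use $U(h_1)\le U(n)\le1$. Taking expectations in (6) proves (1).

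The terms of $P(n)$, $Q(\log n)$, and $R(\log\log n)$ are unbounded and have distinct orders. Hence $P=Q=R=0$, and Theorem 1 is proved. ∎

In the setting of [12], almost every $g$ selects one optimal distribution, and $U(n)$ is comparable to the prior measure of $\{K\le1/n\}$ near its parameters. Thus (13) reduces to the weighted averages of real log canonical thresholds and multiplicities found there.

**Example.** Let $q=N(0,I_2)$ and $p(\cdot|\alpha)=N((\cos\alpha,\sin\alpha),I_2)$, with a uniform prior on $[-\pi,\pi]$. Every parameter is optimal, $\mu=\mathbb E|g|=\sqrt{\pi/2}$, and $U(n)\asymp n^{-1/4}$. Hence (1) holds with $\hat\lambda=1/4$ and $\hat m=1$.

## 5 Asymptotic Properties of Generalization Loss

We prove (4). Set $\beta=1$, $g_n=S_n/\sqrt n$, and $\Lambda_n(g)=\log\int e^H\varphi\,dw=M_n+\log I_n$. As in [12], we start from
$$\mathbb E[G_n(1)]=\mathbb E[F_{n+1}(1)]-\mathbb E[F_n(1)].$$
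The task is to control the increments of the bounded remainder in (3).

**Step 1. Removal of $\xi_n$.** Take $g=g_n$. For $u\in[0,1]$, let $\langle\cdot\rangle_u$ be the average for the density proportional to $e^{H+u\xi_n}\varphi$. We have $|H+u\xi_n+nK|\le\sqrt nB$ with $B=C(1+|g_n|+\Xi_n)$. Lemma 1 gives $\varphi(K\le1/n)\ge cn^{-\kappa}$, so
$$\langle1_{\{K>s\}}\rangle_u\le Cn^\kappa e^{2\sqrt nB-ns},\qquad\text{whence}\qquad\langle K^4\rangle_u\le CB^4n^{-2}.$$
By Lemma 3 and $d_{\mathcal E}\le CK^4$,
$$\Big|\log\int e^{H+\xi_n}\varphi\,dw-\Lambda_n(g_n)\Big|\le\int_0^1\langle|\xi_n|\rangle_u\,du\le CB^5n^{-3/2}.$$
The right side has expectation $O(n^{-3/2})$. The same tail bound without $\xi_n$ gives $\sqrt n\langle K\rangle\le C(1+|g|)$ for every $g$.

**Step 2. Edgeworth terms.** The function $\Lambda_n$ is $C\sqrt n$-Lipschitz, and $|\Lambda_n(0)|\le C\log n$. By (P2),
$$\mathbb E[F_n(1)]=nL(w_0)-\sum_{i=0}^3\Phi_i(n)+o(1/n),\qquad\Phi_i(n)=n^{-i/2}\mathbb E[\Lambda_n(g)\pi_i(g)].\tag{16}$$
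The functions $\Phi_i$ are defined for real $n$. Since $\partial_n\Lambda_n=\langle g\cdot\theta\rangle/(2\sqrt n)-\langle K\rangle$, we have $\Phi_2',\Phi_3'=O(n^{-3/2})$ and
$$n\Phi_1'(n)=\mathbb E\Big[\pi_1(g)\Big(\frac{\langle g\cdot\theta\rangle}2-\sqrt n\langle K\rangle-\frac{\Lambda_n}{2\sqrt n}\Big)\Big].\tag{17}$$

We next show that $\varepsilon_n(g)$ and $\langle\Delta\rangle$ have finite limits for each fixed $g$. The ratio $v(\tau)/s_{j_*}$ is at most $h(1+\tau)^\kappa$ by (11), so (S3) shows that it converges for each $\tau$. Apply dominated convergence to
$$I_n=\int_0^\infty e^{-\tau}v(\tau)d\tau,\qquad I_n\langle\Delta\rangle=\int_0^\infty(\tau-1)e^{-\tau}v(\tau)d\tau,$$
after dividing by $s_{j_*}$. Since $I_n\asymp s_{j_*}$, both limits exist.

It follows that $\Lambda_n/\sqrt n\to\eta$ and
$$\langle g\cdot\theta\rangle-\sqrt n\langle K\rangle=(M_n-\langle\Delta\rangle)/\sqrt n\to\eta.$$
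Also $\limsup\langle g\cdot\theta\rangle\le\eta$, because $\langle K\rangle\to0$. Hence $\langle g\cdot\theta\rangle\to\eta$ and $\sqrt n\langle K\rangle\to0$. Dominated convergence in (17) gives $\Phi_1'=o(1/n)$.

**Step 3. The main term.** Write $\Phi_0(n)=\mathbb E[M_n]+\Omega(n)$, where $\Omega(n)=\mathbb E[\log I_n]$. By (14) and (16), it suffices to prove $n\Omega'(n)\to-\hat\lambda$. Section 4 gives $\Omega(n)/\log n\to-\hat\lambda$, so we only need to show that $n\Omega'(n)$ converges.

We have $n\partial_n\Lambda_n=\langle H\rangle-\frac12g\cdot\nabla\Lambda_n$. Integrate by parts in $g$ and subtract (5) for $M_n$. The result is
$$n\Omega'(n)=-\mathbb E[\langle\Delta\rangle]-\tfrac12\mathbb E[(|g|^2-D)\log I_n].$$
Let $J$ be an index with $Y_J=Y$. By (10), $Y$ is piecewise smooth along rays, with $|g|\,\partial Y/\partial|g|=2\tau_J$. Radial integration by parts gives $\mathbb E[(|g|^2-D)Y]=2\mathbb E[\tau_J]$. Thus
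$$n\Omega'(n)=-\mathbb E[\langle\Delta\rangle-\tau_J]-\tfrac12\mathbb E[(|g|^2-D)\varepsilon_n].$$
The last expectation converges because $|\varepsilon_n|\le\log h$. The variable $\langle\Delta\rangle-\tau_J$ converges pointwise, and it remains to show that its expectation converges.

By (12), the shell $k\le\Delta<k+1$, with $j=j(g,k+2)$, has posterior mass at most $he^{-(Y_j-Y)}e^{-(k-\tau_j)/2}$. On this shell,
$$|\Delta-\tau_J|\le(|k-\tau_j|+1)+|\tau_j-\tau_J|.$$
Splitting the shells at $k-\tau_j=4\log h$ shows that the first term has posterior mean at most $C\log h$. Indices with $Y_j-Y>2\log h$ contribute at most $C$ to the mean of the second, because $\tau_{j_*}\le h$. Hence
$$|\langle\Delta\rangle-\tau_J|\le C\log h+\sum_{i<j\le j_*}(\tau_j-\tau_i)\,1_{\{|Y_j-Y_i|\le2\log h\}}.\tag{18}$$

We show that each summand tends to zero in mean. Put $\Theta=\tau_j-\tau_i$ if $j\le j_*$, and $\Theta=0$ otherwise. With $c_n=\log(s_j/s_i)\to\infty$, the summand is $\Theta1_{\{|\Theta-c_n|\le2\log h\}}$. Choose $\zeta$ for $\Theta$ by Lemma 1. The event $2\log h>c_n^{\zeta/2}$ contributes $o(1)$, because the summand is at most $c_n+2\log h$ and $\log h$ has all moments.

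By (10), $\Theta(g)=|g|^2\Theta(g/|g|)$. The density $\chi$ of $|g|^2$ satisfies $x\chi(x)\le C\,\mathbb P(|g|^2\ge x/2)$. Conditioning on $g/|g|$ therefore gives, for large $n$,
$$\mathbb P(|\Theta-c_n|\le c_n^{\zeta/2})\le Cc_n^{\zeta/2-1}\,\mathbb P(\Theta\ge c_n/4)\le Cc_n^{-1-\zeta/2}.$$
On this event $\Theta\le2c_n$, so its contribution is also $o(1)$.

Thus (18) bounds $|\langle\Delta\rangle-\tau_J|$ by a fixed integrable function plus a term that tends to zero in mean. The expectation of $\langle\Delta\rangle-\tau_J$ converges, and (4) follows. ∎

## 6 Examples

We prove Theorem 2 and the last assertion of Theorem 3.

Any analytic $\theta$ and $K$ with $\min_WK=0$ can be realized by a model. Let $q_0$ be the standard normal density on $\mathbb R^D$. On $\mathbb R^D\times[0,2]$, take $q(x,x')=q_0(x)1_{\{x'\le1\}}$ and, for a small $c>0$,
$$p(x,x'|w)=q_0(x)\times\begin{cases}ce^{\theta(w)\cdot x-K(w)}&(x'\le1),\\1-ce^{|\theta(w)|^2/2-K(w)}&(x'>1).\end{cases}$$
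Then $f_w=K(w)-(\theta(w)-\theta(w_0))\cdot x$ almost surely, so we are in case (c). The shift by $\theta(w_0)$ changes neither $\Delta$ nor $\mathbb E[M_n]$, and we omit it. All priors below are uniform.

Fix integers $\nu,\ell\ge1$ and $k\ge0$, and put $N=\nu(k+1)$. Divide the coordinates of $\alpha\in[-\pi,\pi]^N$ into $k+1$ blocks of size $\nu$, and define
$$e(\alpha)=(\cos\alpha_i,\sin\alpha_i)_{i\le N},\qquad\varrho(\alpha)=\prod_{\text{blocks}}\Big(\sum_{i\in\text{block}}\sin^2\alpha_i\Big)^{1/2},\qquad\omega=\varrho^{2\ell}.$$
Write $g=(g^{(1)},\dots,g^{(N)},g_0)$ with $g^{(i)}\in\mathbb R^2$ and $g_0\in\mathbb R$. The angles $\alpha_i^*$ of the $g^{(i)}$ are independent and uniform. Thus $\varrho(\alpha^*)$ is a product of $k+1$ independent bounded factors, each with distribution function $\asymp\epsilon^\nu$ near zero, and
$$\mathbb P(\varrho(\alpha^*)\le\epsilon)\asymp\epsilon^\nu(\log(1/\epsilon))^k\qquad(\epsilon\to0).\tag{19}$$
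In each example for Theorem 2, $\theta$ begins with $e(\alpha)$ and $\eta=\sum_i|g^{(i)}|$. This part of $\theta$ contributes to $H$ the term
$$\sqrt n\eta-\sqrt n\sum_i|g^{(i)}|\,(1-\cos(\alpha_i-\alpha_i^*)).\tag{20}$$
Differences of angles are taken modulo $2\pi$.

**Terms of $Q$ and $R$.** Let $W$ consist of two disjoint copies $W_1,W_2$ of $[-\pi,\pi]^N\times[-1,1]^2$, with coordinates $(\alpha,y,z)$. Define $\theta$ and $K$ as follows.

| | $\theta$ | $K$ in the example for $Q$ | $K$ in the example for $R$ |
|---|---|---|---|
| $W_1$ | $(e(\alpha),0)$ | $y^2$ | $y^2z^2$ |
| $W_2$ | $(e(\alpha),y)$ | $\omega y^2+y^4+z^2$ | $\omega y^2+y^4$ |

Fix $g$ with all $g^{(i)}\ne0$ and $\omega(\alpha^*)>0$. On $W_2$, the terms of $H$ other than (20) are at most $O(n^{1/3})$. Hence $H\ge\sqrt n\eta-C$ forces $\alpha\to\alpha^*$. Then $\omega$ is bounded away from zero, which forces $y=O(n^{-1/2})$ and $\alpha-\alpha^*=O(n^{-1/4})$. After rescaling by these orders, $H-\sqrt n\eta$ converges locally uniformly to a concave quadratic function. Maximizing it gives
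$$M_n=\sqrt n\eta+T+o(1),\qquad T=\frac{g_0^2}{4\omega(\alpha^*)}.$$
The maximum on $W_1$ is $\sqrt n\eta$. So for large $n$, the set $\{\Delta\le\tau\}$ misses $W_1$ if $\tau<T$ and meets it if $\tau>T$. The orders of $v(\tau)$ are therefore as follows.

| | $0<\tau<T$ | $\tau>T$ |
|---|---|---|
| example for $Q$ | $n^{-N/4-1}$ | $n^{-N/4-1/2}$ |
| example for $R$ | $n^{-N/4-1/2}$ | $n^{-N/4-1/2}\log n$ |

In the respective examples, (15) gives
$$Q(t)=\mathbb E[\min(t/(2\beta),T)]+O(1),\qquad R(t)=\mathbb E[\min(t/\beta,T)]+O(1).$$
Given a rational $a\in[0,1)$, choose $\nu/(2\ell)=1-a$. By (19), $\mathbb P(T>s)\asymp s^{a-1}(\log s)^k$. Both expectations then have order $t^a(\log t)^k$ if $a>0$, and $(\log t)^{k+1}$ if $a=0$. This gives all the required terms.

For instance, take $N=1$ and $\omega=\sin^2\alpha$. Then $\mathbb P(T>s)=\sqrt2\,\pi^{-3/2}s^{-1/2}+O(s^{-3/2})$, and the free energy of the first example contains
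$$Q(\log n)=\frac2{\pi^{3/2}}\sqrt{\frac{\log n}\beta}.$$

**Terms of $P$.** Given a rational $a\in[0,1/2)$, choose a rational $a'\in(a,1/2)$ so close to $a$ that $a'-a<\epsilon/2$, where $\epsilon=(1/2-a')/4$. Define $\gamma\ge2$ by $a=(\gamma-2)/(2\gamma-2)$, and define $\gamma'$ from $a'$ in the same way. Let $u$ be a positive integer such that $u\gamma$ and $u\gamma'$ are integers. On $W=[-\pi,\pi]^N\times[0,1]$, put
$$\theta=(e(\alpha),y^u),\qquad K=\omega y^{u\gamma}+y^{u\gamma'}.$$
The quantity $\Gamma(\alpha)=\max_y(\sqrt ng_0y^u-nK)$ vanishes if $g_0\le0$. If $0<g_0\le\sqrt n$, then
$$\Gamma(\alpha)\asymp\min\Big(g_0^{\gamma/(\gamma-1)}n^a\omega^{-1/(\gamma-1)},\ g_0^{\gamma'/(\gamma'-1)}n^{a'}\Big),$$
and the upper bound holds for all $g_0>0$. If $a>0$ and $\omega$ is replaced by $1$, this gives $-P(n)\asymp n^a$. This is the mechanism of the example in [17].

To obtain logarithms, keep $\omega=\varrho^{2\ell}$ and choose $\nu\ge2$ with $2\ell=\nu(\gamma-1)$. By (19), $\mathbb E[\Gamma(\alpha^*)]\asymp n^a(\log n)^{k+1}$. At a maximizer $(\alpha,y)$ of $H$ we have
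$$\Gamma(\alpha^*)\le M_n-\sqrt n\eta\le\Gamma(\alpha).$$

Consider the event that $|g_0|\le\log n$, $\min_i|g^{(i)}|\ge n^{-\epsilon}$, and $\varrho(\alpha^*)\ge n^{-\epsilon}$. On it, (20) and $\Gamma\le Cn^{a'}(\log n)^2$ give $|\alpha-\alpha^*|\le Cn^{-3\epsilon/2}\log n$. Since $\varrho$ is Lipschitz, $\varrho(\alpha)\ge\varrho(\alpha^*)/2$ for large $n$, and so $\Gamma(\alpha)\le C\Gamma(\alpha^*)$.

The complementary event has probability $O(n^{-\epsilon})$. By the Cauchy–Schwarz inequality it contributes $O(n^{a'-\epsilon/2})=o(n^a)$. Hence $-P(n)\asymp n^a(\log n)^{k+1}$, and Theorem 2 is proved. ∎

**Lattice data.** Let $q$ be uniform on $[-1,1]$. Let $W$ consist of two disjoint intervals $W_\pm$ of equal length, with $p(x|w)=e^{\pm2\operatorname{sgn}x}/(2\cosh2)$ for $w\in W_\pm$ and $|x|\le1$. This model belongs to both cases (a) and (c), and $S_n$ is a simple random walk. Put
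$$u(s)=\log\cosh2s,\qquad\tilde u(s)=\tfrac12\big(u(s+1)+u(s-1)\big)-u(s).$$
Then $\mathbb E[G_n(1)]=L(w_0)-\mathbb E[\tilde u(S_n)]$, and $\tilde u$ is summable on $\mathbb Z$.

The numbers $\sqrt n\,\mathbb P(S_n=s)$ are uniformly bounded, and tend to $\sqrt{2/\pi}$ along $n\equiv s\pmod2$. Along even and odd $n$, therefore, $\sqrt n(\mathbb E[G_n(1)]-L(w_0))$ tends to $-\sqrt{2/\pi}$ times the sum of $\tilde u$ over even and odd integers respectively. From $u(s)=2|s|-\log2+\log(1+e^{-4|s|})$ we obtain
$$\sum_{s\in\mathbb Z}(-1)^s\tilde u(s)=2-2\log2+4\sum_{s\ge1}(-1)^{s-1}\log(1+e^{-4s})>0.$$
The two limits differ, so (2) fails. In particular, the proviso attached to (2) in [12] cannot simply be dropped. This completes the proof of Theorem 3. ∎

## 7 Discussion

The terms of (3) have two sources. The part $-\mu\sqrt n+P(n)$ is the gain from maximizing the likelihood. The other terms measure the prior volume near the maximum.

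For fixed $g$, that volume eventually has the classical order $n^{-\lambda}(\log n)^{m-1}$. However, the region of largest volume may fit the data worse than the maximizer, by the amount $\tau_j$. It dominates the posterior only after its advantage, a multiple of $\log n$ or of $\log\log n$, exceeds $\beta\tau_j$. When $\tau_j$ has infinite mean, the rare samples for which this has not yet happened can produce $Q$ and $R$. These terms are absent from (4) because their increments are $o(1/n)$.

The results have two limitations. Condition (A3) does not hold for every analytic model; for example, it excludes optimal log densities that span an infinite-dimensional space. Also, Theorem 1 contains the analytic setting of [12], but the stronger hypothesis of Theorem 3 excludes some of its singular models with nonisolated optimal parameters.

## 8 Conclusion

Under a condition weaker than that of [12], the average free energy has a finite expansion up to $O(1)$ in rational powers of $n$, $\log n$, and $\log\log n$, multiplied by powers of their logarithms. Every permitted term occurs. For isolated optimal parameters and for curved exponential families, Cramér's condition gives the generalization loss up to $o(1/n)$. Whether (3) holds for all analytic models remains open.

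## Appendix

**Proof of Lemma 2.** Call a function *simple* if it is a finite sum of terms $u_0\prod_k\log u_k$, where $u_0\ge0$ and $u_k\ge e$ are subanalytic. Let $F(z,y)$ be bounded, vanish for $y$ outside a bounded interval, and be comparable to a simple function with uniform constants. We claim that $\int F\,dy$ is again comparable to a simple function.

By (S2), it suffices to treat one term on one band. There $x=|y-c(z)|$ ranges over an interval $(x_0(z),x_1(z))$, and
$$u_0\asymp a_0(z)x^r,\qquad\log u_k\asymp l_k(x):=\log(a_k(z)x^{r_k})\ge1,$$
after multiplying $a_k$ by a large constant. We may assume $a_0>0$. Since $l_k\ge1$ is affine in $\log x$, we have $l_k(x)/l_k(x')\le1+|r_k||\log(x/x')|$. The integral is therefore comparable to
$$\begin{cases}a_0(x_1-x_0)x_1^r\prod_kl_k(x_1)&(x_1\le ex_0),\\a_0x_1^{r+1}\prod_kl_k(x_1)&(x_1>ex_0,\ r>-1),\\a_0x_0^{r+1}\prod_kl_k(x_0)&(x_1>ex_0,\ r<-1),\\a_0\log(x_1/x_0)\prod_kl_k(\sqrt{x_0x_1})&(x_1>ex_0,\ r=-1).\end{cases}$$
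In the last two cases $x_0>0$, because the integral is finite. The last case uses the fact that a positive affine function on an interval is at most twice its midpoint value, and at least half that value on the middle half. Each expression is simple, which proves the claim.

Applying the claim $d$ times shows that $\varphi(A(z,n))$ is comparable to a simple function of $(z,n)$. By (S1), each $u_k$ is either eventually zero or asymptotic to $a(z)n^{r(z)}$, where $a$ is subanalytic and $r$ takes finitely many rational values. Beyond a subanalytic threshold in $n$, the ratio lies in $[1/2,2]$. Enlarging the threshold, each factor $\log u_k$ lies between $\frac r2\log n$ and $2r\log n$ if $r>0$, and between $1$ and $2a(z)$ if $r=0$. Selecting the term of largest order proves the lemma. ∎

**Proof of Lemma 3.** Components on which $r\equiv0$ need no argument. Elsewhere, apply resolution of singularities [8, 16] to the analytic function $d_{\mathcal E}^2$. It gives a proper surjective analytic map $w=w(u)$ such that, in local coordinates, $d_{\mathcal E}(w(u))\asymp|u^k|$ for a multi-index $k$. By compactness, finitely many small coordinate cubes cover the preimage of $W$.

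For each $\phi\in L^2(q)$, the analytic function $\mathbb E_X[\phi(X)r(X,w(u))]$ is $O(|u^k|)$, and hence divisible by $u^k$. Thus all Taylor coefficients of $r(\cdot,w(u))$ at monomials not divisible by $u^k$ vanish. On a sufficiently small cube $|u|_\infty\le\rho$, we obtain
$$r(x,w(u))=u^k\sum_\alpha a_\alpha(x)u^\alpha,\qquad\sum_\alpha\|a_\alpha\|_{L^6}\rho^{|\alpha|}<\infty,\qquad\mathbb E_X[a_\alpha(X)]=0.$$
The series converges uniformly for almost every $x$. By continuity, the identity holds simultaneously for all $u$ with $w(u)\in W$.

Let $\Xi_n$ be a sufficiently large constant times the sum, over the cubes, of
$$\sum_\alpha\rho^{|\alpha|}\Big|n^{-1/2}\sum_{i=1}^na_\alpha(X_i)\Big|.$$
The required inequality then holds. The Marcinkiewicz–Zygmund inequality bounds the $L^6$ norm of each normalized sum by $C\|a_\alpha\|_{L^6}$, so $\sup_n\mathbb E[\Xi_n^6]<\infty$. ∎

## References

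[1] Akaike, H. (1974). A new look at the statistical model identification. *IEEE Transactions on Automatic Control*, 19, 716–723.

[2] Bhattacharya, R. N., & Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Annals of Statistics*, 6, 434–451.

[3] Bhattacharya, R. N., & Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

[4] Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 178, 827–860.

[5] Cluckers, R., & Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, 156, 311–348.

[6] Comte, G., Lion, J.-M., & Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44, 884–888.

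[7] van den Dries, L., & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 497–540.

[8] Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics*, 79, 109–326.

[9] Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.

[10] Kaiser, T., & Ruppert, J. (2017). Asymptotics of parameterized exponential integrals given by Brownian motion on globally subanalytic sets. arXiv:1710.07085.

[11] Lion, J.-M., & Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Annales de l'Institut Fourier*, 47, 859–884.

[12] Nagayasu, S., & Watanabe, S. (2020). Asymptotic behavior of free energy when optimal probability distribution is not unique. arXiv:2012.08338.

[13] Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics*, 6, 461–464.

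[14] Wang, C., & Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.

[15] Watanabe, S. (2001). Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, 13, 899–933.

[16] Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

[17] Watanabe, S. (2010). Asymptotic learning curve and renormalizable condition in statistical learning theory. *Journal of Physics: Conference Series*, 233, 012014.
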